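# BEYOND UNBIASEDNESS: THE CRAMÉR–RAO INEQUALITY ALONE GIVES THE SAMPLE COST OF CO-OBSERVATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two designs can observe every variable and every pair equally often and still need very different sample sizes. Anonymous (2026) proved this for a Gaussian vector with small variance $\varepsilon$ along one direction. Fixed relative accuracy takes $O(1)$ instances if some instance sees the whole direction, and $\Omega(\varepsilon^{-2})$ otherwise, whatever the estimator. Their proof computes the Fisher information and then reaches arbitrary estimators by a second argument, through Kullback–Leibler divergence and Pinsker's inequality. We show that the second argument can be dropped. One derivative of a quadratic form gives all the information identities in the theorem. The Cramér–Rao inequality, which the theorem already uses, then gives the lower bound when applied to an indicator. The proof is self-contained, adds no hypothesis and keeps every constant.

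## 1 INTRODUCTION

A covariance is often estimated from records that each contain only some of the variables. Take three measurements whose sum is nearly constant. A record containing all three shows how much the sum varies. In a record containing two, that small variation is masked by a much larger one.

The main theorem of *Beyond Coverage* (Anonymous, 2026, Theorem 2) turns this example into a separation of sample costs. Its proof analyses the observed Gaussians twice. The first analysis finds their Fisher information, which limits unbiased estimators. The second bounds a divergence between the laws at variances $\varepsilon$ and $2\varepsilon$, which limits all estimators.

*Is the first analysis already enough for the whole theorem, with the same constant?* (Q)

It is. Let $p(t)$ be the probability that an estimate exceeds $4\varepsilon/3$ when the true variance is $t$. For an accurate estimator, $p$ rises by at least $1/2$ between $\varepsilon$ and $2\varepsilon$, so somewhere its slope is at least $1/(2\varepsilon)$. An indicator has variance at most $1/4$, so the Cramér–Rao inequality caps that slope at $\frac12\sqrt{\mathcal I(t)}$, where $\mathcal I$ is the Fisher information. The information must therefore reach $\varepsilon^{-2}$. Each instance that misses part of the direction supplies only a bounded amount of it.

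**Contributions.** Section 3.2 states the separation theorem, and Appendix A proves it from one derivative and one inequality. Section 3.3 obtains the accompanying results on free covariance parameters and shrinking subspaces by the same method. Section 3.4 slightly improves the constant and shows that the rate is attained. Section 4 identifies the steps removed from the earlier proof and the steps retained.

## 2 RELATED WORK

**Lower bounds from partial observations.** The theorem, its notation and the example below are due to Anonymous (2026). Theirs is the only earlier proof we know. It uses the two-point method with Kullback–Leibler (KL) divergence (Tsybakov, 2009, Chapter 2). Divergence bounds also underlie the minimax rates for missing and compressed observations of Lounici (2014) and Azizyan et al. (2018).

**Distances between Gaussians.** One could instead quote the total-variation bound of Devroye et al. (2018, Theorem 1.1). That gives the constant $1/9$ in place of $2$, and the quoted bound is itself proved through KL and Pinsker's inequality. Their Proposition 2.2 offers a Hellinger route, which also needs a second Gaussian calculation on top of the information.

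**Cramér–Rao along a path.** The inequality of Rao (1945) and Cramér (1946) has long been applied to biased estimators as a differential inequality (Hodges & Lehmann, 1951). Derumigny & Schmidt-Hieber (2020, Section 2.1) give general bounds on the change of an expectation along a path of laws, and our last step is a smooth instance of these. Chayes et al. (1986) bound the derivative of an event's probability in the same way for disordered systems. In physics such inequalities are called speed limits (Ito & Dechant, 2020). We claim no novelty for the device. Our contribution is to show that it makes the separation theorem a consequence of that theorem's own information formula.

## 3 APPROACH: ONE DERIVATIVE AND ONE INEQUALITY

### 3.1 Designs, covering patterns and effective sample size

An instance is a Gaussian vector $a\in\mathbb R^D$ with covariance $\Sigma\succ0$ and mean $\beta^\top x$, given covariates $x$. Under pattern $S$ we see $H_Sa$, where $H_S$ has full row rank. A design assigns pattern $S$ to $n_S$ independent instances, in advance of the data. Only patterns with $n_S>0$ are considered.

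Put $G_S=H_S\Sigma^{1/2}$. The orthogonal projector onto its row space, and the effective sample size of a unit vector $v$, are

$$P_S=G_S^\top(G_SG_S^\top)^{-1}G_S,\qquad N_{\rm eff}(v)=\sum_S n_S\|P_Sv\|^4. \tag{1}$$

We vary the variance along $v$ in the family

$$\Sigma_t=t\,vv^\top+\Sigma_\perp,\qquad \Sigma_\perp v=0,\qquad \Sigma_\perp\succ0\text{ on }v^\perp. \tag{2}$$

Every $\Sigma\succ0$ with $\Sigma v=\lambda v$ has this form with $t=\lambda$, so (2) includes every eigen-direction of every covariance.

Pattern $S$ *covers* $v$ if $v\in\operatorname{row}(H_S)$. Let $n_c$ be the number of covering instances in the design. For a pattern that does not cover $v$, put

$$c_S=(H_Sv)^\top(H_S\Sigma_\perp H_S^\top)^{-1}H_Sv.$$

Appendix A.2 shows that the inverse exists. Call an estimator of $t$ *reliable* if, at each of $t=\varepsilon$ and $t=2\varepsilon$, its relative error is below $1/3$ with probability at least $3/4$.

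**Construction 1** (Anonymous, 2026). Take four variables, $v=(1,1,1,0)^\top/\sqrt3$, $\Sigma_\perp=I-vv^\top$ and

$$A=\{123,14,24,3,34,1,2\},\qquad B=\{124,13,23,4,34,1,2\}.$$

Each entry lists the coordinates seen on one instance. In both designs each variable appears three times and each pair once. Only $A$ has a pattern that covers $v$.

### 3.2 The information formula already limits every estimator

**Theorem 1** (Sample-cost separation; Anonymous, 2026, Theorem 2)**.** Let $\Sigma=\Sigma_\varepsilon$ with $\varepsilon>0$, and repeat the design $r$ times. The quantities $n_S$, $n_c$ and $N_{\rm eff}(v)$ refer to one repetition.

**(i) Information.** When only $\varepsilon$ is unknown, its Fisher information is $rN_{\rm eff}(v)/(2\varepsilon^2)$. Every regular unbiased estimator has relative variance at least $2/(rN_{\rm eff}(v))$.

**(ii) One instance.** The information from a covering instance is $1/(2\varepsilon^2)$. For any other instance, the projection and the information are

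$$\|P_Sv\|^2=\frac{\varepsilon c_S}{1+\varepsilon c_S},\qquad \mathcal I_S=\frac{c_S^2}{2(1+\varepsilon c_S)^2}\le\frac{c_S^2}{2}.$$

**(iii) Sample cost.** Let $v$ and the mean be known. If $n_c>0$, averaging $(v^\top(a-\beta^\top x))^2$ over the covering instances estimates $\varepsilon$ with relative mean squared error $2/(rn_c)$. If $n_c=0$, every reliable estimator requires

$$r\ \ge\ \frac{2}{N_{\rm eff}(v)}\ \ge\ \frac{2}{\varepsilon^2\sum_Sn_Sc_S^2}. \tag{3}$$

For a fixed design and fixed $\Sigma_\perp$, this is $\Omega(\varepsilon^{-2})$ as $\varepsilon\to0$. A zero denominator means that no estimator is reliable.

**(iv) Constants.** Design $B$ has $\sum_Sn_Sc_S^2=51/4$. Predicting along $v$ with variance $2\varepsilon$ when the truth is $\varepsilon$ costs $\frac12\log2-\frac14\approx0.0966$ nats of KL, for every $\varepsilon$.

The lower bound allows biased and randomised estimators. It also applies in any larger model, since reliability is required at only two laws.

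Proof idea: let $C_t=H\Sigma_tH^\top$ and $b=Hv$, and differentiate $y^\top C_t^{-1}y$ in $t$. Taking $y$ to be the data gives (i), and taking $y=b$ gives (ii). Cramér–Rao for an indicator gives (3). Appendix A has the full proof.

### 3.3 The same inequality handles free parameters and shrinking subspaces

On symmetric matrices with the Frobenius inner product, define the information operator $\mathcal M\Gamma=\sum_Sn_SP_S\Gamma P_S$. Write $e_v=vv^\top$.

**Proposition 2** (Free covariance parameters; Anonymous, 2026, Theorem 1 and the remark after Theorem 2)**.**

**(i)** The design's information along $\Sigma^{1/2}(I+s\Gamma)\Sigma^{1/2}$ at $s=0$ is $\frac12\langle\Gamma,\mathcal M\Gamma\rangle$. Mean and covariance scores are uncorrelated.

**(ii)** Suppose patterns are sets of blocks and $H_S$ has rank $d|S|$. If $n_j$ instances see block $j$ and $n_{jk}$ see both $j$ and $k$, then

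$$\operatorname{tr}\mathcal M=\tfrac{d(d+1)}2\sum_jn_j+d^2\sum_{j<k}n_{jk}.$$

**(iii)** Let $\Sigma=\Sigma_\varepsilon$ and let $\mathcal M$ be invertible. With the whole covariance unknown, the relative Cramér–Rao bound for $v^\top\Sigma v$ is $2\langle e_v,\mathcal M^{-1}e_v\rangle$. It is at least $2/N_{\rm eff}(v)$, and at most $2/n_c$ if $n_c>0$.

**Proposition 3** (Several small directions; Anonymous, 2026, Lemma A.1)**.** Let $\Sigma_t=tUU^\top+\Sigma_\perp$, where $U$ has orthonormal columns and $\Sigma_\perp\succeq0$ has kernel $\operatorname{range}(U)$. Assume $\operatorname{row}(H_S)\cap\operatorname{range}(U)=\{0\}$ for every pattern, and set

$$L_S=(H_SU)^\top(H_S\Sigma_\perp H_S^\top)^{-1}H_SU.$$

At $t=\varepsilon$ we have $U^\top P_SU=\varepsilon L_S(I+\varepsilon L_S)^{-1}\preceq\varepsilon L_S$. Every reliable estimator requires $r\ge2/(\varepsilon^2\sum_Sn_S\|L_S\|_F^2)$.

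Proof idea: run the argument for Theorem 1 along a different path of covariances. Appendix B proves both propositions.

### 3.4 The inverse-square rate is attained

**Corollary 4** (Matching bounds)**.** In Theorem 1, suppose $n_c=0$ and $K=\sum_Sn_Sc_S^2>0$. Every reliable estimator requires

$$r\ge\frac{2\pi^2}{9N_{\rm eff}(v)}>\frac{2.19}{\varepsilon^2K}.$$

If $v$, $\Sigma_\perp$ and the mean are known, a reliable estimator exists once $r\ge72(1+\varepsilon\bar c)^2/(\varepsilon^2K)$, where $\bar c=\max_Sc_S$.

Proof idea: for the lower bound, keep the indicator's variance $p(1-p)$. For the upper bound, rescale the score at $t=0$. See Appendix B.3.

## 4 COMPARISON AND ANALYSIS

### 4.1 The divergence argument drops out

The earlier proof is not long, but it consists of two separate calculations. Here the first is derived directly and the second is absent (Table 1).

Table 1: **Steps in the two proofs of Theorem 1.**

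| Purpose | Anonymous (2026), Appendices A.1 and A.3 | Appendix A below |
|---|---|---|
| Information | Gaussian information trace formula, whitened and specialised | Identity (5) at the data |
| Dependence on $\varepsilon$ | Sherman–Morrison formula | Identity (5) at $Hv$ |
| Unbiased estimators | Cramér–Rao | Cramér–Rao |
| Comparing the laws at $\varepsilon$ and $2\varepsilon$ | Spectrum of the covariance ratio, Gaussian KL formula, a logarithmic inequality, additivity of KL | Not needed |
| Arbitrary estimators | Total variation and Pinsker's inequality | Cramér–Rao again, with the mean value theorem |

No work is moved into a citation, since Appendix A also proves the Cramér–Rao inequality. The proof uses elementary calculus and linear algebra, Cauchy–Schwarz, and the fact that $\operatorname{Var}(Y^2)=2w^2$ for $Y\sim N(0,w)$.

We retain four elementary steps from the earlier proof: the row-space test for covering, the covered mean square, the threshold $4\varepsilon/3$ and the count for design $B$. The first inequality of (3) is also implicit in its Equation (14).

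### 4.2 Scope

The simplification concerns Theorem 1, whose proof does not use Sections 3.3 or 3.4. The trace identity in Proposition 2(ii) is included for completeness, with the original dimension count. We do not treat the comparison of moment and likelihood learners in Anonymous (2026), or its experiments. The constants in Corollary 4 are not claimed to be optimal.

## 5 CONCLUSION

A reliable estimator forces the Fisher information to reach $\varepsilon^{-2}$. A covering instance supplies half of that amount, while any other instance supplies at most $c_S^2/2$. The separation between designs of equal coverage can therefore be read from the information formula, for biased and unbiased estimators alike.

## A PROOF OF THE SEPARATION THEOREM

This appendix proves all of Theorem 1. We subtract the known mean from every observation.

### A.1 The inequality

The data have density $e^{q_t}/\int e^{q_t}$, where $q_t$ is a negative definite quadratic form that depends smoothly on $t$. Put $Q=\partial_tq_t$. The score is $Q-\mathbb E_tQ$, so the information is $\mathcal I(t)=\operatorname{Var}_tQ$. For a statistic $T$, differentiation under the integral and Cauchy–Schwarz give the Cramér–Rao inequality

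$$\Big(\frac{d}{dt}\mathbb E_tT\Big)^2=\operatorname{Cov}_t(T,Q)^2\le\operatorname{Var}_t(T)\,\mathcal I(t). \tag{4}$$

For regular estimators the differentiation is valid by definition. It is also valid for every $T$ of at most polynomial growth, because locally in $t$ the integrands are dominated by a polynomial times a fixed Gaussian density.

### A.2 The derivative

Fix a pattern and drop its subscript. Put

$$b=Hv,\qquad C_t=H\Sigma_tH^\top=C_0+t\,bb^\top,\qquad w(t)=b^\top C_t^{-1}b.$$

At covariance $\Sigma_t$ we have $Gv=\sqrt t\,b$ and $GG^\top=C_t$, so $\|Pv\|^2=t\,w(t)$. Since $(C_t^{-1})'=-C_t^{-1}bb^\top C_t^{-1}$, every fixed vector $y$ satisfies

$$\frac{d}{dt}\,y^\top C_t^{-1}y=-(b^\top C_t^{-1}y)^2. \tag{5}$$

**Take $y$ to be the observation $z$.** The instance contributes $-\frac12z^\top C_t^{-1}z$ to $q_t$, and hence $\frac12(b^\top C_t^{-1}z)^2$ to $Q$. As $b^\top C_t^{-1}z\sim N(0,w)$, this contribution has variance $w^2/2$. By independence,

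$$\mathcal I(t)=\frac r2\sum_Sn_Sw_S(t)^2,\qquad\text{so}\qquad\mathcal I(\varepsilon)=\frac{rN_{\rm eff}(v)}{2\varepsilon^2}. \tag{6}$$

For unbiased $T$ the left side of (4) equals $1$. This proves (i).

**Take $y=b$.** Then $w'=-w^2$. Since $w\ge0$, the information $\mathcal I(t)$ is nonincreasing.

- If the pattern covers $v$, write $v=H^\top u$. Then $\sqrt t\,v=G^\top u$, so $Pv=v$ and $w=1/t$.
- Otherwise, $H^\top u$ lies outside $\ker\Sigma_\perp=\operatorname{span}(v)$ for every $u\ne0$. Hence $C_0\succ0$, and $w'=-w^2$ holds down to $t=0$ with $w(0)=c$. Integrating $(1/w)'=1$ gives $w=c/(1+tc)$. (If $b=0$, then $w=c=0$ and the formula holds trivially.)

Substituting into $\|Pv\|^2=\varepsilon w(\varepsilon)$ and $\mathcal I_S=w(\varepsilon)^2/2$ proves (ii).

### A.3 The sample cost

A covering instance reveals $u^\top z=v^\top(a-\beta^\top x)\sim N(0,\varepsilon)$. The average of $rn_c$ independent squares of this kind has mean $\varepsilon$ and variance $2\varepsilon^2/(rn_c)$. This is the first claim of (iii).

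Now let $\hat\varepsilon$ be reliable. Put $T=\mathbf 1\{\hat\varepsilon>4\varepsilon/3\}$ and $p(t)=\mathbb E_tT$. If $\hat\varepsilon$ is randomised, let $T$ be the probability of that event given the data. In either case $0\le T\le1$, so $\operatorname{Var}_tT\le p(1-p)\le\frac14$.

Reliability gives $p(\varepsilon)\le\frac14$ and $p(2\varepsilon)\ge\frac34$. By the mean value theorem, $p'(t)\ge1/(2\varepsilon)$ at some $t\in(\varepsilon,2\varepsilon)$. At that point (4) gives

$$\varepsilon^{-2}\le4p'(t)^2\le\mathcal I(t). \tag{7}$$

Since $\mathcal I(t)\le\mathcal I(\varepsilon)=rN_{\rm eff}(v)/(2\varepsilon^2)$, we obtain $rN_{\rm eff}(v)\ge2$. When no pattern covers $v$, part (ii) gives $N_{\rm eff}(v)\le\varepsilon^2\sum_Sn_Sc_S^2$. This proves (3).

### A.4 The two constants

In Construction 1, suppose a pattern contains $k\le2$ of the first three coordinates. Then $C_0=I-bb^\top$ and $\|b\|^2=k/3$, so $C_0b=(1-k/3)b$ and $c=k/(3-k)$. The patterns of $B$ have $k=2,2,2,0,1,1,1$. Hence $\sum_Sn_Sc_S^2=12+\frac34=\frac{51}4$.

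The log density ratio of $N(0,\varepsilon)$ to $N(0,2\varepsilon)$ at $y$ is $\frac12\log2-y^2/(4\varepsilon)$. Its mean under the first law is $\frac12\log2-\frac14$. This proves (iv). ∎

## B PROOFS FOR THE EXTENSIONS

This appendix proves Propositions 2 and 3 and Corollary 4.

### B.1 Free covariance parameters

**(i)** Along $\Sigma^{1/2}(I+s\Gamma)\Sigma^{1/2}$, an observation has covariance $GG^\top+sG\Gamma G^\top$. At $s=0$, write the centred observation as $z=Gg$ with $g$ standard normal. Its contribution to $Q$ is

$$\tfrac12z^\top(GG^\top)^{-1}G\Gamma G^\top(GG^\top)^{-1}z=\tfrac12g^\top P\Gamma Pg.$$

Diagonalising $P\Gamma P$ shows that this has variance $\frac12\|P\Gamma P\|_F^2=\frac12\langle\Gamma,P\Gamma P\rangle$. Summing over instances gives the information. The covariance scores are even in $g$ and the mean scores are odd, so they are uncorrelated.

**(ii)** The map $\Gamma\mapsto P_S\Gamma P_S$ projects onto the symmetric matrices on a space of dimension $d|S|$. Its trace is therefore

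$$\binom{d|S|+1}{2}=\frac{d(d+1)}2|S|+d^2\binom{|S|}2.$$

Summing over instances gives the identity.

**(iii)** By (i), an unknown mean leaves the Cramér–Rao bound unchanged, so take the mean as known. Along the path in (i), $v^\top\Sigma v$ has derivative $\varepsilon\langle e_v,\Gamma\rangle$. By (4), every regular unbiased estimator $T$ of it satisfies

$$\frac{\operatorname{Var}T}{\varepsilon^2}\ge R(\Gamma):=\frac{2\langle e_v,\Gamma\rangle^2}{\langle\Gamma,\mathcal M\Gamma\rangle}\qquad(\Gamma\ne0).$$

By Cauchy–Schwarz, $R$ is largest at $\Gamma=\mathcal M^{-1}e_v$, where it equals the Cramér–Rao bound $2\langle e_v,\mathcal M^{-1}e_v\rangle$. This maximum is at least $R(e_v)=2/N_{\rm eff}(v)$. It is at most $2/n_c$, because $T$ may be the covered mean square, which is unbiased for $v^\top\Sigma v$ at every covariance. ∎

### B.2 Several small directions

Fix a pattern. Put $V=HU$, $C_t=H\Sigma_tH^\top=C_0+tVV^\top$ and $W=V^\top C_t^{-1}V$. As in Appendix A.2, the row-space hypothesis gives $C_0\succ0$, and $GU=\sqrt t\,V$ gives $U^\top PU=tW$.

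Following Anonymous (2026), multiply the identity $C_tC_0^{-1}V=V(I+tL)$ on the left by $V^\top C_t^{-1}$. This gives $W=L(I+tL)^{-1}\preceq L$, which proves the projection formula.

The instance contributes $\frac12\|V^\top C_t^{-1}z\|^2$ to $Q$, and $V^\top C_t^{-1}z\sim N(0,W)$. Its information is therefore $\frac12\|W\|_F^2\le\frac12\|L\|_F^2$. The derivation of (7) applies unchanged and yields $\varepsilon^{-2}\le\frac r2\sum_Sn_S\|L_S\|_F^2$. ∎

### B.3 Matching bounds

Take $T$ and $p$ from Appendix A.3. The densities are positive everywhere and $T$ is not almost everywhere constant, so $0<p<1$. We use the classical arcsine coordinate (see Wootters, 1981). For $t\in[\varepsilon,2\varepsilon]$, inequality (4) gives

$$\frac d{dt}\arcsin(2p-1)=\frac{p'}{\sqrt{p(1-p)}}\le\sqrt{\mathcal I(t)}\le\sqrt{\mathcal I(\varepsilon)}.$$

The arcsine increases by at least $\pi/3$ across this interval. Hence $\pi^2/9\le\varepsilon^2\mathcal I(\varepsilon)=rN_{\rm eff}(v)/2$, which is the lower bound.

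For the upper bound, take one Fisher-scoring step from $t=0$. For instance $i$, let $Y_i=b_i^\top C_{0,i}^{-1}z_i$, which has law $N(0,c_i+tc_i^2)$ under $\Sigma_t$. Set

$$\hat\varepsilon=\frac1{rK}\sum_i(Y_i^2-c_i).$$

Since $\sum_ic_i^2=rK$, this estimator has mean $t$ and variance at most $2(1+t\bar c)^2/(rK)$. For $t\ge\varepsilon$, Chebyshev's inequality gives

$$\Pr\nolimits_t\big(|\hat\varepsilon-t|\ge t/3\big)\le\frac{18(\varepsilon^{-1}+\bar c)^2}{rK},$$

which is at most $1/4$ for the stated $r$. ∎
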